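# Can higher productivity hurt under the optimal income tax? An exact condition and a sharp bound for quasilinear economies

Claude

*Autonomous unpublished manuscript*

**Abstract** This article asks whether workers gain from becoming more productive when the income tax is re-optimized. The population is finite, taxation is purely redistributive, social weights depend on rank and there are no income effects. Suppose the labour supply elasticity is bounded and does not increase with hours. Then an order-preserving rise in a class's skill benefits that class, for all skills and redistributive weights, if and only if the elasticity never exceeds the smallest hazard rate of the skill distribution. With $I$ persons of distinct skills, the threshold is $1/(I-1)$. When the elasticity is a constant $e$, the largest possible loss is determined exactly. After a rise of any size, a class of $q$ persons ranked just above a class of $n$ persons keeps at least the fraction $\min\{(n/(n+q))^{e},\,1-(e/(1+e))^{1+e}\}$ of its money-metric utility, and no larger fraction can be guaranteed. Both results allow for bunching and have counterparts in isoelastic nonlinear pricing.

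**Keywords** Optimal income tax · Skill monotonicity · Bunching · Hazard rate · Nonlinear pricing

**JEL Classification** D63 · D82 · H21

## 1. Introduction

This article studies how a worker's utility depends on his own skill in the finite-population version of the Mirrlees (1971) model. Under a fixed tax schedule, a more productive worker can keep his bundle and work less, so he gains. The optimal schedule, however, depends on every skill level. When one of them rises, the policymaker asks more of the worker concerned and makes the bundle below his less attractive. The question is whether these adjustments can take back more than the initial gain, and if so, how much more.

The closest work is Simula (2010), who assumes no income effects. He shows that, at a separating optimum, a small rise in one person's skill increases that person's gross income, reduces that of the person just below and leaves the other incomes unchanged. Consumption changes are left unsigned and utility changes are not examined. Brett and Weymark (2008) sign the responses of consumption and marginal tax rates when preferences are linear in leisure. Hamilton and Pestieau (2005) vary productivities in a two-class economy with maximin or maximax objectives.

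That an agent may prefer worse opportunities is familiar elsewhere. A trader can gain by destroying part of his endowment (Aumann and Peleg 1974). The rent in the textbook two-type screening model (Laffont and Martimort 2002) need not increase with the distance between the types, and a buyer facing a monopolist may prefer lower valuations (Condorelli and Szentes 2020). Under moral hazard, the proportional gain from concealing available actions is unbounded (Deng and Li 2026). To my knowledge, neither an exact condition excluding the phenomenon nor its maximal size has been obtained for the optimal income tax.

Both are provided here, for any number of classes and any bunching pattern. First, when the elasticity is nonincreasing in hours and at most $e$, re-optimization takes back at most the share $(1+e)\sigma/(1+H)$ of the gain from a marginal rise in skill. Here $\sigma$ is a mimicker's implicit marginal tax rate, the object behind Simula's Spence-Mirrlees wedge, and $H$ is the smallest hazard rate. This leads to the exact condition $e\le H$. Second, for a constant elasticity, the worst case is computed over changes of any size, including those that alter the ranking. With a unit elasticity and distinct skills, a person can lose arbitrarily close to half of his utility by becoming more productive, but never more than half. Yet, as long as he is not bunched, his consumption rises: the loss comes from longer hours.

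Section 2 describes the economy and Section 3 gives a formula for optimal utilities. The main results are in Section 4. Section 5 treats nonlinear pricing and Section 6 concludes. All proofs are in the Appendix.

## 2. The model

There are $I$ persons, with skills $\theta_1\ge\dots\ge\theta_I>0$. Ranks are counted *from the top*, which reverses Simula's convention. A *class* consists of all persons with a given skill, and there are at least two classes. The *hazard rate* of a class other than the top one is its size divided by the number of more productive persons. Let $H$ be the smallest hazard rate. When all skills are distinct, $H=1/(I-1)$.

A person of rank $i$ with consumption $x_i\in\mathbb R$ and gross income $z_i\ge0$ has utility
$$u_i=x_i-v(z_i/\theta_i).$$
The function $v$ is continuous with $v(0)=0$, and is $\mathcal C^2$ on $(0,\infty)$ with $v'>0$ and $v''>0$. Thus $u_i$ is the consumption which, without any work, would be as good as $(x_i,z_i)$. Utility ratios refer to this money metric.

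It is assumed throughout that the elasticity $\varepsilon(\ell):=v'(\ell)/(\ell v''(\ell))$ satisfies
$$\varepsilon\text{ is nonincreasing},\qquad e:=\sup_{\ell>0}\varepsilon(\ell)<\infty. \tag{1}$$
This replaces Simula's assumption $v'''>0$. It implies $v'(0+)=0$ and $v'(\infty)=\infty$, and it holds for every finite positive combination of powers with exponents above one. Preferences are *isoelastic* if $v'(\ell)=\ell^{1/e}$.

Social weights are attached to ranks, as in Simula and Trannoy (2020). They are *admissible* if $0\le\lambda_1\le\dots\le\lambda_I$, they sum to $I$, and they are not all equal. Put
$$\Lambda_m:=\sum_{i\le m}\lambda_i,\qquad \beta_m:=m-\Lambda_m .$$
The $\beta_m$ are Simula's net cumulative social weights. They are positive for $0<m<I$, and $\beta_0=\beta_I=0$.

**Problem 1** (*Optimal income tax*) Choose $(x,z)$ to maximize $\sum_i\lambda_iu_i$ subject to $\sum_ix_i\le\sum_iz_i$ and $u_i\ge x_j-v(z_j/\theta_i)$ for all $i,j$.

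After any change in skills, Problem 1 is solved again with the same weights on ranks.

## 3. The optimal allocation

It is convenient to ask, for each level $z$, how many persons earn more than $z$. This is the demand-profile viewpoint of nonlinear pricing (Wilson 1993). The present section recasts in these terms Simula's reduced form and the standard treatment of bunching (Myerson 1981; Toikka 2011).

Person $i$'s marginal cost of income is $a_i(z):=v'(z/\theta_i)/\theta_i$, so that his implicit marginal tax rate at income $z$ is $1-a_i(z)$. With $a_0:=0$, define
$$d_i:=a_i-a_{i-1}\ge0,\qquad w_i:=a_i+\beta_{i-1}d_i,\qquad C_m:=\sum_{i\le m}w_i=\beta_ma_m+\sum_{i\le m}\lambda_ia_i .$$

Suppose the top $m$ persons earn the unit of income at level $z$. Each of them is paid $a_m$ for it, and the remainder is shared equally by the whole population. The contributions of this unit to social welfare, and to $I$ times the utility of rank $k$, are
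$$F_m:=m-C_m,\qquad V^k_m:=m(1-a_m)+I(a_m-a_k)_+ .$$

**Proposition 1** *For $0\le l<h\le I$, the equation $F_l(z)=F_h(z)$ has a unique positive solution $\zeta_{lh}$. At every other $z>0$, $F_m(z)$ has a unique maximizer $m(z)\in\{0,\dots,I\}$, which is nonincreasing in $z$ and satisfies $a_{m(z)}(z)\le1$. Problem 1 has a unique solution. Members of a class receive the same bundle, and*
$$z_i=\min_{l<i}\max_{h\ge i}\zeta_{lh},\qquad Iu_k=\int_0^\infty V^k_{m(z)}(z)\,dz>0. \tag{2}$$

A *bunch* is a maximal set of ranks $(l,h]:=\{l+1,\dots,h\}$ with a common income, which is then $\zeta_{lh}$. It may consist of a single class.

The formulas (2) are continuous in $(\theta,\lambda)$, including at equal weights, where they define the limit of the optima. Hence every example below can be perturbed so that weights are positive and strictly increasing.

## 4. Comparative static properties

Consider the class occupying ranks $(b,k]$. Denote its skill by $\theta$ and its utility by $u$. The other skills are fixed.

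### 4.1. A marginal rise in skill

Let $\psi:=z_ka_k(z_k)$ and $\psi^+:=z_{k+1}a_k(z_{k+1})$, with $\psi^+:=0$ if $k=I$. Note that $\psi\ge\psi^+$. If gross incomes were frozen and only consumption levels re-optimized, the derivative of $u$ with respect to $\log\theta$ would be the *direct gain*
$$G:=\frac{k\psi+(I-k)\psi^+}{I}>0 .$$

Two mimicking rates govern how much of it survives.

- If $b>0$, let $\sigma^-:=1-a_l(z_k)$, where $l$ is the last rank earning more than the class. This is the marginal rate that person $l$ would face at the bundle of the class.
- If $k<I$ and $z_{k+1}<z_k$, let $\sigma^+:=1-a_k(z_{k+1})$. This is the rate that the class would face at the next bundle down.

A rate that is not so defined is set to zero. Let $\sigma:=\max\{\sigma^-,\sigma^+\}$.

**Proposition 2** *Under (1), $0\le\sigma<1$. Whatever the bunching pattern, at almost every $\theta$ compatible with the given order of the classes,*
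$$\frac{du}{d\log\theta}\ \ge\ \Bigl(1-\frac{(1+e)\,\sigma}{1+H}\Bigr)G. \tag{3}$$
*The function $u$ is locally Lipschitz, so (3) can be integrated.*

In particular, a class cannot lose from an order-preserving rise along which both mimicking rates stay below $1/(1+e)$. In the isoelastic case, this is the revenue-maximizing linear tax rate.

### 4.2. When is a rise in skill always beneficial?

**Proposition 3** *Fix the sizes and the order of the classes, and a function $v$ satisfying (1).*

(i) *If $e\le H$, then for all skills and admissible weights, every class strictly gains from any rise in its skill that preserves the order.*

(ii) *If $e>H$, there are skills and admissible weights for which some class strictly loses from such a rise.*

*With one person per class, the condition is $e\le1/(I-1)$, and (i) also holds for rises that change the order.*

For example, let $v(\ell)=\ell^2/2$, $\theta_1=\theta_2=1$ and $\lambda=(3/4,1,5/4)$, so that $e=1$ and $H=1/2$. With $c=\theta_3^{-2}$, formula (2) gives
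$$3u_3=1+\frac{4(3-c)}{(5c-1)^2}.$$
The utility of the poorest person falls as his skill rises from $0$ to $\sqrt{5/29}\approx0.415$, although he has the largest social weight.

The next result shows what form such a loss takes. In the isoelastic case, it also signs one of the consumption responses left open by Simula (2010).

**Proposition 4** *Let preferences be isoelastic. On any interval of $\theta$ over which the class is bunched with no other class, its hours of work and its consumption both strictly increase with $\theta$.*

### 4.3. How much can be lost?

The rise in skill may now be of any size. The class may join or overtake other classes, and bunches may form or dissolve. Let
$$\kappa:=\Bigl(\frac{e}{1+e}\Bigr)^{1+e}.$$

**Proposition 5** *Let preferences be isoelastic and weights admissible. Suppose the skill of a class of $q$ persons rises, and let $n$ be the size of the class initially just below it. The utilities $u$ and $\tilde u$ of its members before and after the rise satisfy*
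$$\frac{\tilde u}{u}\ \ge\ \min\Bigl\{\Bigl(\frac{n}{n+q}\Bigr)^{e},\ 1-\kappa\Bigr\}. \tag{4}$$
*If there is no class below, $\tilde u/u\ge1-\kappa$. For all $e$, $q$ and $n$, these bounds are the infima of $\tilde u/u$ over population sizes, skills, admissible weights and rises.*

The largest proportional losses are therefore as follows.

| Elasticity $e$ | 0.1 | 0.25 | 0.5 | 1 |
|---|---|---|---|---|
| Bottom class | 7.2% | 13.4% | 19.2% | 25% |
| Class with $q=n$ | 7.2% | 15.9% | 29.3% | 50% |

The two terms in (4) correspond to two mechanisms. First, the class is asked to earn more, so those above it must receive larger rents, which everybody finances. This accounts for $\kappa$. Second, the income of the class below is cut, which can reduce the rent of the class that has improved. The proof shows that this income is divided by at most $(1+q/n)^e$.

The two losses do not compound: the bound is the minimum of the two factors rather than their product. Nor do losses accumulate as successive classes are overtaken. On the other hand, as $q/n\to\infty$, a class can lose almost all of its utility through a rise in its own productivity.

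## 5. Extension to nonlinear pricing

Let an agent have each of the types $\theta_1,\dots,\theta_I$ with probability $1/I$. Since ties are allowed, this covers every finite distribution with rational probabilities.

**Problem 2** (*Nonlinear pricing*) Choose $(x,z)$ to maximize $\sum_i(z_i-x_i)$ subject to the incentive constraints of Problem 1 and $u_i\ge0$ for all $i$.

With isoelastic costs, a benefit $z^r$ with $0<r<1$ reduces to this case, with a different elasticity, by taking $z^r$ as the output.

**Proposition 6** *Let preferences be isoelastic in Problem 2.*

(i) *Fix the sizes and the order of the classes. The rent of every class is nondecreasing in its own skill, for all skills compatible with that order, if and only if $e\le H$.*

(ii) *After any rise in its skill, a class of size $q$ initially just above a class of size $n$ keeps at least the fraction $(n/(n+q))^e$ of its rent. For all $e$, $q$ and $n$, no larger fraction is valid for all distributions.*

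The term $1-\kappa$ disappears because the principal now pays the additional rents of the more productive types.

## 6. Conclusion

Incentive compatibility ensures that the more productive are better off within a given economy. It does not ensure that a worker is better off in the economy where he is more productive. Under (1), the latter property holds for all weights and all order-preserving changes exactly when the elasticity is at most the smallest hazard rate. When it fails, isoelastic preferences limit the damage to an amount that depends only on the elasticity and the relative size of two adjacent classes. The examples that approach this limit have widely separated classes, so (4) is a worst case rather than an estimate of typical losses. The corresponding questions with income effects are not settled here.

## Appendix

Three elementary facts are used repeatedly. First, summing the definition of $w_i$ gives, for $l\le h$,
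$$C_h-C_l=(h-l)a_l+\sum_{i=l+1}^h(h-\Lambda_{i-1})d_i. \tag{A.1}$$
Second, taking $l=0$,
$$F_m=m(1-a_m)+\sum_{i\le m}\Lambda_{i-1}d_i, \tag{A.2}$$
and hence
$$V^k_m=F_m-D^k_m,\qquad D^k_m:=\sum_{i\le m}\Lambda_{i-1}d_i-I\sum_{k<i\le m}d_i. \tag{A.3}$$
The sequence $D^k_m$ is nondecreasing for $m\le k$ and nonincreasing for $m\ge k$. Third, since the weights are nondecreasing,
$$\Lambda_m/m\quad\text{and}\quad\beta_m/(I-m)\quad\text{are nondecreasing in }m. \tag{A.4}$$
Indeed, the first is the average of the first $m$ weights, and the second is the average of the others minus one.

### Proof of Proposition 1

Let $\eta_i(z):=1/\varepsilon(z/\theta_i)$, which is nondecreasing in $i$ by (1). Since $z\partial_za_i=\eta_ia_i$, we have $z\partial_zd_i\ge\eta_id_i$, and therefore
$$z\partial_zw_i\ge\eta_iw_i>0. \tag{A.5}$$
So $C_h-C_l$ increases strictly from $0$ to $\infty$. This gives the existence and uniqueness of $\zeta_{lh}$, and the uniqueness and monotonicity of $m(z)$. By the implicit function theorem, $\zeta_{lh}$ is $\mathcal C^1$ in the parameters.

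If $m(z)=i\ge1$, then $a_i\le w_i<1$. If also $i<I$, then $w_{i+1}>1$. This is impossible when $\theta_i=\theta_{i+1}$, because then $w_{i+1}=a_i$. Thus $m(z)$ never splits a class.

In a feasible allocation, members of a class have equal utility and more productive persons earn weakly more. After relabelling within classes, $z_1\ge\dots\ge z_I$. Feasibility implies
$$u_i-u_{i+1}\ge\int_0^{z_{i+1}}d_{i+1},\qquad\sum_iu_i\le\sum_i\int_0^{z_i}(1-a_i). \tag{A.6}$$
Since $\sum_i\lambda_iu_i=\sum_iu_i-\sum_{i<I}\beta_i(u_i-u_{i+1})$, welfare is at most
$$\sum_i\int_0^{z_i}(1-w_i)=\int_0^\infty F_{\#\{i:z_i>z\}}(z)\,dz .$$
Equality holds exactly when all the inequalities in (A.6) bind. For ordered incomes, those equalities define a feasible allocation, by single crossing.

The unique optimum therefore has $\#\{i:z_i>z\}=m(z)$ almost everywhere. Now $m(z)\ge i$ means that every $l<i$ is beaten by some $h\ge i$, which gives the formula for $z_i$. The equalities in (A.6) give $u_k-u_I=\int(a_{m(z)}-a_k)_+$. Summing over $k$ gives $Iu_I=\int m(z)(1-a_{m(z)})>0$. □

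### Proof of Proposition 2

Put $t=\log\theta$ and omit the superscript $k$.

*Step 1: differentiation.* By (2), incomes are locally Lipschitz in $t$. So is
$$Iu=\sum_i\int_0^{z_i}(V_i-V_{i-1}).$$
Two Lipschitz functions have the same derivative almost everywhere on the set where they coincide. Thus, for almost every $t$, each income in a bunch $(l,h]$ has the derivative of $\zeta_{lh}$.

We have $\partial_ta_k=-(1+\eta_k)a_k=-\partial_z(za_k)$. So $\partial_tV_m$ equals $0$ for $m\le b$, $k\,\partial_z(za_k)$ for $m=k$, and $I\,\partial_z(za_k)$ for $m>k$. Its integral along $m(z)$ is $k(\psi-\psi^+)+I\psi^+=IG$. Using (A.3) and $F_h=F_l$ at $\zeta_{lh}$,
$$I\frac{du}{dt}=IG-\sum_{\text{bunches }(l,h]}(D_h-D_l)(\zeta_{lh})\,\frac{d\zeta_{lh}}{dt}. \tag{A.7}$$

The expression
$$C_h-C_l=\beta_ha_h+\sum_{l<i\le h}\lambda_ia_i-\beta_la_l \tag{A.8}$$
involves $\theta$ for at most two bunches. One contains the class. The other starts at rank $k+1$, if there is such a bunch. Call their terms in the sum $L^-$ and $L^+$, with $L^+=0$ when the second is absent.

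*Step 2: the bunch $(l,h]$ containing the class.* All functions are evaluated at $z_k$. The total coefficient of the class's marginal cost in (A.8) is
$$N=\Lambda_k-\Lambda_b+\beta_k\mathbf 1_{\{h=k\}}\in[0,\,k-\Lambda_b].$$
Hence
$$\xi:=\frac{d\log\zeta_{lh}}{dt}=\frac{N(1+\eta_k)a_k}{z\partial_z(C_h-C_l)}\ge0. \tag{A.9}$$
By (A.3), $D_h-D_l\le\Lambda_b(a_k-a_l)$. If $b=0$, this gives $L^-\le0$.

Let $b>0$. Then $l\ge1$. Otherwise both $0$ and $h$ would maximize $F_m$ at $z_k$, giving $a_1\ge1\ge a_h$, whereas $a_1<a_h$. Thus $0<a_l<a_k\le1$, and $0<\sigma^-<1$.

The only negative coefficient in (A.8) is that of $a_l$, and $C_h-C_l=h-l$. Therefore
$$z\partial_z(C_h-C_l)\ge\eta_l(h-l)+(\eta_k-\eta_l)Na_k .$$
Keeping the terms $i\le b+1$ in (A.1) gives
$$(h-l)\sigma^-\ge(k-\Lambda_b)(a_k-a_l)\ge N(a_k-a_l).$$
Also $a_k\sigma^-\ge a_k-a_l$, because $a_k\le1$. Combining these inequalities,
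$$\sigma^-\,z\partial_z(C_h-C_l)\ge\eta_kN(a_k-a_l).$$
So $(a_k-a_l)\xi\le(1+e)\sigma^-a_k$, and $L^-\le(1+e)\sigma^-\Lambda_b\psi$. Finally, $k\ge(1+H)b$ and (A.4) give $\Lambda_b\le\Lambda_k/(1+H)$. In all cases,
$$L^-\le\frac{(1+e)\sigma^-}{1+H}\,\Lambda_k\psi. \tag{A.10}$$

*Step 3: a bunch $(k,h]$.* All functions are now evaluated at $z_{k+1}$, where $0<a_k<a_h\le1$, so that $0<\sigma^+<1$. By (A.5), $z\partial_z(C_h-C_k)\ge\eta_k(h-k)$. The coefficient of $a_k$ in (A.8) is $-\beta_k$. Hence
$$L^+\le\frac{(1+e)\psi^+}{h-k}\sum_{i=k+1}^h\beta_k(I-\Lambda_{i-1})d_i .$$

If $d_i>0$, a class starts at rank $i$ and lies within the bunch. Then $h\ge(1+H)(i-1)$, so $h-\Lambda_{i-1}\ge(1+H)\beta_{i-1}$. Moreover, $(I-\Lambda_m)/\beta_m=1+(I-m)/\beta_m$ is nonincreasing by (A.4). Thus
$$\beta_k(I-\Lambda_{i-1})\le(I-\Lambda_k)\beta_{i-1}\le\frac{(I-\Lambda_k)(h-\Lambda_{i-1})}{1+H}.$$
By (A.1), $\sum_{i=k+1}^h(h-\Lambda_{i-1})d_i=(h-k)\sigma^+$. Therefore
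$$L^+\le\frac{(1+e)\sigma^+}{1+H}\,(I-\Lambda_k)\psi^+. \tag{A.11}$$

Since $\Lambda_k\le k$ and $\psi\ge\psi^+$, we have $\Lambda_k\psi+(I-\Lambda_k)\psi^+\le IG$. Inserting (A.10) and (A.11) into (A.7) gives (3). □

### Proof of Proposition 3

(i) The right-hand side of (3) is positive because $\sigma<1$. With one person per class, $H$ is the same for every order. A person's utility is also continuous when he passes another, since the two have equal utility at the tie. This gives the last assertion.

(ii) Take a class $(b,k]$ with $k=(1+H)b$. Choose $\ell$ with $\varepsilon(\ell)>H$ and give the class the skill $v'(\ell)$.

At equal weights, $w_i=a_i$, and $z_i$ solves $a_i(z_i)=1$. Different classes then have different incomes, and the chosen class works $\ell$ hours. In (A.7), $\xi=1+\varepsilon(\ell)$, $D_k-D_b=b\sigma^-$ and $L^+=0$. Hence
$$I\frac{du}{dt}=\bigl[k-b(1+\varepsilon(\ell))\sigma^-\bigr]\psi+(I-k)\psi^+ .$$
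Let the higher skills tend to infinity and the lower ones to zero. Then $\sigma^-\to1$ and $\psi^+\to0$, while $\psi$ is fixed, so the derivative becomes negative. A small rise in skill then causes a strict loss. By continuity, the loss persists at nearby admissible weights. □

### Proof of Proposition 4

The bunch is $(b,k]$, and $C_k-C_b=Na_k-\beta_ba_b$. By (A.9),
$$\xi=(1+e)\frac{Na_k}{Na_k-\beta_ba_b}\ge1+e .$$
Hours $\ell=z_k/\theta$ therefore satisfy $d\log\ell/dt\ge e$. Since $\ell v'(\ell)=\psi\ge G$, we get $dv(\ell)/dt\ge eG$. By (3), $du/dt>-eG$. Consumption $u+v(\ell)$ is thus strictly increasing. □

### Proof of Proposition 5

*Step 1: a change of variable.* With isoelastic preferences, $a_i(z)=z^{1/e}\theta_i^{-1-1/e}$. From now on, $a_i$ denotes the constant $\theta_i^{-1-1/e}$, called the *cost* of rank $i$. The quantities $d_i,w_i,C_m,D^k_m$ are formed from these constants.

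Put $s=z^{-1/e}$ and
$$\mu(ds):=e\,s^{-2-e}ds,\qquad y(s):=\mu((s,\infty))=\frac{e}{1+e}\,s^{-1-e}.$$
Let $c=a_k$. Formula (2) becomes
$$Iu=\int V_{m(s)}(s)\,\mu(ds),\qquad V_r(s):=r(s-a_r)+I(a_r-c)_+ ,$$
where $m(s)$ maximizes $F_r(s):=rs-C_r$. Identities (A.2) and (A.3) hold with $s-a_m$ in place of $1-a_m$. Throughout, the finitely many $s$ with several maximizers are ignored in pointwise statements about $m(s)$.

The function $m(s)$ is nondecreasing and $a_{m(s)}\le s$. We have $m(s)\ge i$ exactly when $s$ exceeds the *threshold* $s_i:=z_i^{-1/e}\ge a_i$. If $r$ is the last rank of a bunch, then $r$ is optimal at $s_r$, so
$$C_r-C_p\le(r-p)s_r\qquad(0\le p<r). \tag{A.12}$$

*Step 2: comparing the two economies.* A tilde refers to the economy after the rise, with persons ranked anew. Let $\tilde c$ be the new cost of the class and $\Delta:=c-\tilde c$. Let $j\le k$ be the first rank with $\tilde a_j=\tilde c$, so that $\tilde u$ is the new utility of rank $j$.

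The differences $\delta_i:=a_i-\tilde a_i$ vanish outside $j\le i\le k$ and lie in $[0,\Delta]$. Only $q$ costs have changed, so $\tilde a_i\ge a_{(i-q)_+}$. Furthermore,
$$\tilde F_r-F_r=C_r-\tilde C_r=\beta_r\delta_r+\sum_{i\le r}\lambda_i\delta_i. \tag{A.13}$$
This is nonnegative, zero for $r<j$, and constant for $r>k$. Writing $m=m(s)$ and $\tilde m=\tilde m(s)$, we obtain:

(a) if $\tilde m<j$, then $m=\tilde m$;

(b) if $m>k$ and $\tilde m>k$, then $m=\tilde m$.

Since the sum in (A.2) is nondecreasing in the number of terms, we also have:

(c) if $r\ge\tilde m$, then $\tilde m(s-\tilde a_{\tilde m})\ge r(s-\tilde a_r)$.

*Step 3: splitting utility.* For $i>k$, put
$$\omega_i:=(I-i+1)d_i,\qquad \pi_i(s):=V_i(s)-V_{i-1}(s)=s-a_i+\omega_i .$$
Say that the *neighbour is cut* if $k<I$ and $T:=\tilde s_{k+1}>s_{k+1}$. In that case $\tilde m>k$ implies $m>k$, so (b) gives $\tilde s_i=\max\{s_i,T\}$ for all $i>k$. Define then
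$$P(s):=\sum_{i>k}\pi_i(s)\mathbf 1_{\{s>s_i\}},\qquad
\tilde P(s):=(I-k)\Delta\,\mathbf 1_{\{s>T\}}+\sum_{i>k}\pi_i(s)\mathbf 1_{\{s>\tilde s_i\}} .$$
If the neighbour is not cut, put $P=\tilde P=0$. In both cases, let $Q:=V_m-P$ and $\tilde Q:=\tilde V_{\tilde m}-\tilde P$.

When the neighbour is cut, $Q=k(s-c)$ if $m>k$, and $\tilde Q=k(s-\tilde c)$ if $\tilde m>k$. In all other cases $Q=V_m$ and $\tilde Q=\tilde V_{\tilde m}$, respectively. All four functions $P,\tilde P,Q,\tilde Q$ are nonnegative.

With $\rho:=(n/(n+q))^e$, it suffices to prove
$$\int\tilde Q\,d\mu\ge(1-\kappa)\int Q\,d\mu,\qquad\int\tilde P\,d\mu\ge\rho\int P\,d\mu. \tag{A.14}$$

*Step 4: the first inequality.* For $r\ge j$,
$$\tilde V_r(s)=r(s-\tilde c)+(I-r)(\tilde a_r-\tilde c)\ge r(s-\tilde c). \tag{A.15}$$
Let $s^*:=\tilde s_j\ge\tilde c$. Let $l<j\le h$ be the values of $\tilde m$ just below and just above $s^*$.

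For $s<s^*$, facts (a) and (c) give
$$Q=\tilde Q=m(s-a_m)\ge l(s-a_l)_+ . \tag{A.16}$$
For $s>s^*$, (A.15) and Step 3 give
$$\tilde Q\ge\min\{\tilde m,k\}(s-\tilde c)\ge l(s-\tilde c). \tag{A.17}$$
We claim that, for $s>s^*$,
$$Q-\tilde Q\le l(\tilde c-a_l). \tag{A.18}$$
There are three cases.

- Suppose $m>k$ and the neighbour is not cut. Then $\tilde m>k$, so $\tilde m=m$ by (b), and $\tilde Q=Q+I\Delta$.

- In every other case with $m\ge j$, we have $Q=r(s-a_r)$, where $r:=\min\{m,k\}\ge j$ and $a_r\ge\tilde a_r\ge\tilde c$. If $\tilde m\ge r$, then $\tilde Q\ge Q$ by (A.17). If $\tilde m<r$, then (c) gives $\tilde Q=\tilde V_{\tilde m}\ge r(s-\tilde a_r)\ge Q$.

- Suppose $m<j$. Then $P=\tilde P=0$ at $s$, and $Q=V_m=\tilde V_m$. By (a) and monotonicity, $l\le m<j\le h\le\tilde m$. Apply (A.3) to rank $j$ in the new economy. The optimality of $\tilde m$ and the shape of $\tilde D^j$ give
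$$Q-\tilde Q\le\tilde D^j_{\tilde m}-\tilde D^j_m\le\tilde D^j_h-\tilde D^j_l=\tilde V_l(s^*)-\tilde V_h(s^*).$$
The equality holds because $l$ and $h$ are both optimal at $s^*$. By (A.15), the last expression is at most $l(s^*-a_l)-l(s^*-\tilde c)$.

This proves (A.18). With $E:=l(\tilde c-a_l)y(s^*)$, it follows that
$$\int Q\,d\mu\le\int\tilde Q\,d\mu+E. \tag{A.19}$$
If $l=0$, we are done. Otherwise, (A.16) and (A.17) give
$$\int\tilde Q\,d\mu+E\ \ge\ l\int(s-a_l)_+\,d\mu=\frac{l\,a_l^{-e}}{1+e}=:K .$$
Put $\chi:=a_l/\tilde c\in(0,1)$. Since $y(s^*)\le y(\tilde c)$,
$$E/K\le e(1-\chi)\chi^e\le\kappa, \tag{A.20}$$
the maximum being at $\chi=e/(1+e)$. Hence $E\le\kappa(\int\tilde Q\,d\mu+E)$. Together with (A.19), this gives the first inequality in (A.14).

*Step 5: the second inequality.* Assume the neighbour is cut. Now let $l\le k$ denote the value of $\tilde m$ just below $T$, and $h>k$ the value of $m$ just below $T$. The old thresholds satisfy $s_i<T$ for $i\le h$, and $\tilde s_i=s_i$ for $i>h$.

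Since $l$ is optimal at $T$ in the new economy, (A.13) gives, for all $r>k$,
$$(r-l)T\le\tilde C_r-\tilde C_l\le C_r-C_l+\beta_l\delta_l. \tag{A.21}$$
This inequality is used twice.

First, let $p:=(l-q)_+$. By (A.1),
$$C_l-C_p\ge\beta_l(a_l-a_p)\ge\beta_l\delta_l .$$
Take for $r$ the last rank of the old bunch containing $k+1$, so that $r\ge k+n$. Then (A.21) and (A.12) give
$$(r-l)T\le C_r-C_p\le(r-l+q)s_{k+1}.$$
As $r-l\ge n$,
$$T\le(1+q/n)\,s_{k+1},\qquad\text{hence}\qquad T^{-e}\ge\rho\,s_i^{-e}\quad(i>k). \tag{A.22}$$

Second, take $r=h$ in (A.21). Applying (A.12) to the part of each old bunch lying in $(l,h]$ gives $C_h-C_l\le\sum_{l<i\le h}s_i$. Thus $\sum_{l<i\le h}(T-s_i)\le\beta_l\Delta$. The terms are nonincreasing in $i$, so by (A.4),
$$\sum_{i=k+1}^h(T-s_i)\le\frac{h-k}{h-l}\,\beta_l\Delta\le\frac{I-k}{I-l}\,\beta_l\Delta\le\beta_k\Delta. \tag{A.23}$$

Again by (A.4), for $i>k$,
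$$\omega_i\le\frac{I-k}{\beta_k}\,\beta_{i-1}d_i\le\frac{I-k}{\beta_k}\,w_i .$$
On the part of each old bunch lying in $(k,h]$, the threshold $s_i$ is constant, and the average of $w_i$ is at most $s_i$ by (A.12). Using (A.23),
$$\sum_{i=k+1}^h\omega_i\frac{T-s_i}{s_i}\le\frac{I-k}{\beta_k}\sum_{i=k+1}^h(T-s_i)\le(I-k)\Delta .$$
Equivalently, $\sum\omega_i/s_i\le[(I-k)\Delta+\sum\omega_i]/T$. With (A.22), this gives
$$\Bigl[(I-k)\Delta+\sum_{i=k+1}^h\omega_i\Bigr]y(T)\ \ge\ \rho\sum_{i=k+1}^h\omega_i\,y(s_i). \tag{A.24}$$

It remains to treat the part $s-a_i$ of $\pi_i$. For $\tau\ge a_i$,
$$\int_\tau^\infty(s-a_i)\,d\mu=\tau^{-e}\Bigl(1-\frac{e\,a_i}{(1+e)\tau}\Bigr),$$
and the factor in parentheses is positive and increasing in $\tau$. By (A.22), for $k<i\le h$, the value at $\tau=T$ is at least $\rho$ times the value at $\tau=s_i$. The terms with $i>h$ are nonnegative and are the same in $P$ and $\tilde P$. Adding these observations to (A.24) proves the second inequality in (A.14).

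*Step 6: sharpness.* Since $0\le V_{m(s)}(s)/I\le s$, the range $s>A$ contributes at most $A^{-e}$ to any utility. Persons with cost at least $A$ are never among the top $m(s)$ for $s<A$.

For the term $1-\kappa$, take the limit of equal weights, where $m(s)=\#\{i:a_i<s\}$. Let $M$ persons have cost $1$. Let the cost of the class fall from $A$ to $\tilde c=(1+e)/e$, and give the class below, if any, the cost $2A$. As $A\to\infty$ and then $M\to\infty$,
$$u\to\frac1{1+e},\qquad\tilde u\to\frac1{1+e}-(\tilde c-1)y(\tilde c)=\frac{1-\kappa}{1+e}.$$

For the term $\rho$, put all the weight on the last rank, so that $C_r=ra_r$. Take $M$ persons with cost $1/2$, then the class of $q$ persons, then $n$ persons with cost $1$, and finally $J$ persons with cost $A$. With $k=M+q$, let the cost of the class fall from
$$c=1-\frac{nM}{2k(n+q)}\qquad\text{to}\qquad\tilde c=\frac12 .$$
Before the change, the points $(r,C_r)$ for $r=M,\,k,\,k+n$ are collinear. For large $A$, the thresholds are therefore
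$$s_{k+1}=1+\frac{M}{2(n+q)},\qquad\tilde s_{k+1}=1+\frac{k}{2n}.$$
Let $A\to\infty$ and then $J\to\infty$. The contribution of $m(s-a_m)/I$ to utility vanishes, so $u\to(1-c)y(s_{k+1})$ and $\tilde u\to y(\tilde s_{k+1})/2$. As $M\to\infty$, the ratio of these limits satisfies
$$\frac{k(n+q)}{nM}\Bigl(\frac{s_{k+1}}{\tilde s_{k+1}}\Bigr)^{1+e}\longrightarrow\Bigl(\frac{n}{n+q}\Bigr)^e .$$
When $q=n=1$, continuity allows all skills to be made distinct in both constructions. □

### Proof of Proposition 6

In Problem 2, $u_I=0$ and the downward incentive constraints bind. As in Proposition 1, and in the notation of Step 1 above, $m(s)$ maximizes $m(s-a_m)$, and the rent of rank $k$ is $\int(a_{m(s)}-a_k)_+\,d\mu$.

Form a tax economy by adding $J$ persons with a large cost $A$ and putting all the weight on the last rank. For $s<A$, it has the same $m(s)$ as Problem 2. As in Step 6, the utilities of the original types converge to their rents when $A\to\infty$ and then $J\to\infty$.

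(i) For large $J$, the added class does not change $H$. Sufficiency therefore follows from Proposition 3.

Conversely, suppose a class of size $n$ has $k$ persons above it and $e>n/k$. Give it cost $1$. Give the class just above it a small cost $c$, and all higher classes smaller costs. As the costs of the lower classes tend to infinity, the rent of the class with cost $c$ tends to
$$(1-c)\,y\bigl(1+k(1-c)/n\bigr).$$
At $c=0$, the elasticity of this expression with respect to $1-c$ is $(n-ek)/(n+k)<0$. For small $c$, a fall in cost thus strictly reduces the rent.

(ii) In the enlarged economy, (A.19) and Step 5 give $\tilde u\ge\rho u-E/(I+J)$. By (A.20), $E\le I a_1^{-e}$, whatever $A$ and $J$. Taking limits proves the bound. The second construction in Step 6, without its last $J$ persons, shows that the bound is sharp. □

## References

Aumann RJ, Peleg B (1974) A note on Gale's example. J Math Econ 1:209–211

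Brett C, Weymark JA (2008) The impact of changing skill levels on optimal nonlinear income taxes. J Public Econ 92:1765–1771

Condorelli D, Szentes B (2020) Information design in the holdup problem. J Polit Econ 128:681–709

Deng X, Li N (2026) Strategic disclosure of action space in principal-agent contracts. arXiv:2609.25410

Hamilton J, Pestieau P (2005) Optimal income taxation and the ability distribution: implications for migration equilibria. Int Tax Public Finan 12:29–45

Laffont J-J, Martimort D (2002) The theory of incentives. Princeton University Press, Princeton

Mirrlees JA (1971) An exploration in the theory of optimum income taxation. Rev Econ Stud 38:175–208

Myerson RB (1981) Optimal auction design. Math Oper Res 6:58–73

Simula L (2010) Optimal nonlinear income tax and nonlinear pricing: optimality conditions and comparative static properties. Soc Choice Welf. doi:10.1007/s00355-009-0437-x

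Simula L, Trannoy A (2020) Bunching and rank-dependent optimal income taxation. CESifo Working Paper 8443

Toikka J (2011) Ironing without control. J Econ Theory 146:2510–2526

Wilson R (1993) Nonlinear pricing. Oxford University Press, New York
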